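# Accelerated rank one proximal methods for non-convex composite optimization with Lipschitz certificates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper, we study when the linear rate given by the constrained proximal Polyak–Łojasiewicz (CP-PL) inequality can be accelerated without convexity. Up to constants, the inequality holds exactly when the optimality gap is bounded by the inner product of every subgradient with a Lipschitz vector field of controlled length. We call such a field a certificate. Let $\Lambda$ be its Lipschitz constant and $\kappa$ the condition number. One can always take $\Lambda=O(\kappa)$, but $\Lambda$ may be far smaller. We propose a monotone proximal method whose metric is a multiple of the identity minus a rank one matrix. It never evaluates the certificate, and it reaches accuracy $\epsilon$ with $O(\sqrt{\Lambda\kappa}\,\log^2(2\kappa)\log(1/\epsilon))$ function and gradient evaluations. For $\kappa\ge\Lambda$ above an absolute constant, deterministic first-order methods need $\Omega(\sqrt{\Lambda\kappa}\log(1/\epsilon))$ evaluations in high dimension. For sums of $n$ smooth components and $\Lambda\le2\kappa$, a single-sample variance reduced method needs $O((n+\kappa+\Lambda^{1/3}(n\kappa)^{2/3})\log(1/\epsilon))$ stochastic gradients. As a consequence, smooth problems on a bounded set that become convex under an unknown bi-Lipschitz change of variables with Lipschitz Jacobian can be solved with $\tilde O(\epsilon^{-1/2})$ evaluations.

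**KEYWORDS** Non-convex composite optimization; Polyak–Łojasiewicz inequality; acceleration; rank one metric; hidden convexity; variance reduction; complexity bound

**MATHEMATICS SUBJECT CLASSIFICATION** 90C26; 90C60; 65K05

## 1. Introduction

We are concerned with the composite problem

$$\min_{x\in\mathcal X}\;P(x)=F(x)+h(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $h$ is convex, and the $f_i$ are $L$-smooth but need not be convex.

Quasi-Newton methods are applied to (1) in the hope of reducing the effect of ill-conditioning. Among the cheapest are those whose metric is a multiple of the identity plus or minus a rank one matrix, since the scaled proximal operator then reduces to a scalar equation [3]. Wang, Wang and Yuan [19] combined such metrics with the stochastic variance reduced gradient (SVRG) [9]. Under their CP-PL inequality, which extends that of [10], they proved the complexity

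$$O\big((n+\kappa_1\kappa\,n^{2/3})\log(1/\epsilon)\big). \tag{2}$$

Here $\kappa$ is the ratio of $L$ to the CP-PL constant and $\kappa_1\ge1$ bounds the conditioning of the metrics. This bound is best for the identity metric. It leaves open on which non-convex problems a rank one metric can improve the dependence on $\kappa$, and by how much.

No method can do so on the whole CP-PL class. For $n=1$ the order $\kappa\log(1/\epsilon)$ is optimal [20]. For smooth finite sums the bound $O((n+\sqrt n\,\kappa)\log(1/\epsilon))$ of [12] is essentially optimal [2,17].

Acceleration is known under additional assumptions. If the negative curvature of $F$ is at most $\ell\ll L$, the proximal point technique of [4] replaces $\kappa$ by $\kappa\sqrt{\ell/L}$, up to logarithms. For quasar-convex problems, the objective decreases along straight lines towards a fixed minimizer, and accelerated methods exist both without constraints [8] and with them [13]. Related results use straight lines towards a sufficiently flat manifold of minimizers [6]. These theories do not give the rate $\sqrt\kappa$ in a narrow curved valley such as Rosenbrock's. Nor do they accelerate general problems with hidden convexity, which become convex after an unknown change of variables. For the latter, the gradient methods of [5] need $\tilde O(\epsilon^{-1})$ exact gradients or $\tilde O(\epsilon^{-3})$ stochastic ones.

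We replace straight lines by the integral curves of an arbitrary Lipschitz vector field $w$ satisfying

$$P(x)-P^*\le\langle G,w(x)\rangle\qquad\text{for all }G\in\partial P(x).$$

Without the Lipschitz requirement, this is the inequality underlying Hanson's invexity [7]. Our observation is that the Lipschitz constant of $w$ governs acceleration. If the metric allows long steps along the sum of past subgradients, that sum stays short. A summation by parts then bounds the optimality gap by the length of this sum and the variation of $w$ along the iterates. Searching along a sum of gradients goes back to Nemirovski [14]. To our knowledge, its use with a varying field and the resulting complexity bounds are new.

**Contributions.** We obtain the following results.

(i) The CP-PL inequality is equivalent, up to constants, to the existence of a Lipschitz certificate. Its Lipschitz constant $\Lambda$ can be taken equal to $1$ for strongly convex problems and of order $\kappa$ for general CP-PL problems.

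(ii) A monotone rank one proximal method, storing a fixed number of vectors, needs $\tilde O(\sqrt{\Lambda\kappa})$ evaluations of $F$ and $\nabla F$. On finite sums it needs $\tilde O(n+n^{3/4}\sqrt{\Lambda\kappa}+n\sqrt{\Lambda\kappa\ell/L})$ component evaluations in expectation. For strongly convex $F$ this recovers the bound of [1] up to logarithms.

(iii) When $\Lambda\le2\kappa$, a single-sample method needs $O((n+\kappa+\Lambda^{1/3}(n\kappa)^{2/3})\log(1/\epsilon))$ stochastic gradients, whatever the negative curvature. For large $n$ this improves the term $\sqrt n\,\kappa$ whenever $\Lambda\ll\kappa/\sqrt n$.

(iv) For $\kappa\ge\Lambda$ above an absolute constant, the factor $\sqrt{\Lambda\kappa}$ cannot be improved by any deterministic first-order method in high dimension.

(v) Under hidden convexity on a bounded set, with a bi-Lipschitz change of variables whose Jacobian is Lipschitz, $\tilde O(\epsilon^{-1/2})$ exact evaluations or $\tilde O(\epsilon^{-2})$ stochastic gradients of bounded variance suffice. These are the exponents of convex optimization. The slower rates of [5] require less regularity of the change of variables.

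**Organization.** Section 2 introduces certificates. Section 3 gives the rank one framework and its rate, and Section 4 shows how to compute its steps. Section 5 treats the single-sample method, Section 6 gives the lower bound, and Section 7 concludes. All proofs are in the appendices.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|v\|_B^2=v^TBv$, and $\mathbb I_d$ is the identity matrix. The function $\bar h$ equals $h$ on $\mathcal X$ and $+\infty$ elsewhere. We put $\operatorname{dom}P=\operatorname{dom}\bar h$ and $\partial P(x)=\nabla F(x)+\partial\bar h(x)$. The optimal value is $P^*$, and $\Delta(x)=P(x)-P^*$. The symbol $\tilde O$ hides logarithmic factors.

## 2. Preliminaries

The following assumption is in force throughout.

**AS1** (a) Each $f_i$ is differentiable near $\mathcal X$, and $\nabla f_i$ is $L$-Lipschitz on $\mathcal X$.
(b) $\mathcal X$ is closed and convex, and $\bar h$ is proper, convex and lower semi-continuous.
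(c) $P^*$ is finite, and the starting point lies in $\operatorname{dom}P$.

We fix $\ell\in[0,L]$ such that $F+\frac\ell2\|\cdot\|^2$ is convex on $\mathcal X$. The choice $\ell=L$ is always valid. Then

$$P(z)\ge P(x)+\langle G,z-x\rangle-\tfrac\ell2\|z-x\|^2,\qquad z\in\operatorname{dom}P,\ G\in\partial P(x). \tag{3}$$

One call of the oracle $\mathcal{SFO}$ returns $f_i(x)$ and $\nabla f_i(x)$ for an index $i$ and a point $x\in\mathcal X$. Unlike [19], we use function values, though only in Section 4. We also evaluate $\bar h$ and its Euclidean proximal operator, at most a constant number of times per $\mathcal{SFO}$ call.

For $x\in\operatorname{dom}P$, the operator $\mathcal D_h^{\mathcal X}(x,\nabla F(x),\mathbb I_d,\alpha)$ of [19] is

$$\mathcal D(x,\alpha)=-2\alpha\min_{y\in\mathcal X}\Big\{\langle\nabla F(x),y-x\rangle+\frac\alpha2\|y-x\|^2+h(y)-h(x)\Big\}. \tag{4}$$

The CP-PL inequality with constant $\mu_0>0$ states that $\frac12\mathcal D(x,L)\ge\mu_0\Delta(x)$ on $\operatorname{dom}P$. The next two lemmas collect standard facts.

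**Lemma 2.1:** *Let $\alpha\ge L$, let $x^+$ attain the minimum in (4), and write $\mathcal D=\mathcal D(x,\alpha)$. Every $G\in\partial P(x)$ satisfies $\|G\|^2\ge\mathcal D$, and some $G^+\in\partial P(x^+)$ satisfies $\|G^+\|^2\le4\mathcal D$. Moreover,*

$$\frac{\mathcal D}{2\alpha}+\frac{\alpha-L}2\|x^+-x\|^2\le P(x)-P(x^+)\le\frac{3\mathcal D}{2\alpha}. \tag{5}$$

**Lemma 2.2:** *Let $\lambda>0$ with $\lambda\ge\ell$. For each $y\in\mathbb R^d$, the function $Q_y(z)=P(z)+\lambda\|z-y\|^2$ is $\lambda$-strongly convex on $\operatorname{dom}P$. Let $p(y)$ be its minimizer, $\varphi(y)$ its minimum and $r(y)=y-p(y)$. Then $r$ is $1$-Lipschitz and $\nabla\varphi(y)=2\lambda r(y)\in\partial P(p(y))$.*

We now come to the central notion.

**Definition 2.1:** Let $0<\mu\le L$, $\Lambda\ge1$ and $\zeta\ge0$. A $(\mu,\Lambda)$-*certificate with floor* $\zeta$ is a $\Lambda$-Lipschitz map $w:\operatorname{dom}P\to\mathbb R^d$ such that, for all $x\in\operatorname{dom}P$,

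$$\Delta(x)\le\langle G,w(x)\rangle\quad\forall\,G\in\partial P(x),\qquad\quad\frac\mu2\|w(x)\|^2\le\max\{\Delta(x),\zeta\}. \tag{6}$$

We write $\kappa=L/\mu$.

A certificate remains one if $\mu$ is decreased or $\Lambda$ is increased. For a strongly convex problem we may take $w(x)=x-x^*$, with $\Lambda=1$ and $\zeta=0$. A positive floor allows us to treat sublinear rates as well.

**Theorem 2.1:** *(a) If a $(\mu,\Lambda)$-certificate with floor $\zeta$ exists, then $\mathcal D(x,\alpha)\ge\mu\Delta(x)/11$ whenever $\alpha\ge L$ and $\Delta(x)\ge\zeta$. In particular, $\zeta=0$ gives the CP-PL inequality with constant $\mu/22$.*

*(b) If the CP-PL inequality holds with constant $\mu_0\le L$, then a $(\mu_0/4,\;6+2\ell/\mu_0)$-certificate with floor $0$ exists.*

Thus $\Lambda$ grades the entire CP-PL class. The value in part (b) can be very pessimistic, because certificates survive smooth changes of variables while small negative curvature does not.

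**Lemma 2.3:** *Let $\mathcal U$ be convex, and let $\Phi$ be differentiable near $\mathcal U$ with $\Phi(\mathcal U)=\operatorname{dom}P$. Suppose that $P\circ\Phi$ is convex on $\mathcal U$ with minimizer $v^*$. Suppose also that, for some $M_1\ge1$ and all $v,v'\in\mathcal U$,*

$$\|v-v^*\|\le D,\quad\|\Phi'(v)\|\le M_1,\quad\|v-v'\|\le M_1\|\Phi(v)-\Phi(v')\|,\quad\|\Phi'(v)-\Phi'(v')\|\le M_2\|v-v'\|.$$

*Put $\Lambda=M_1(M_1+M_2D)$. For every $\zeta>0$ there is a certificate with this $\Lambda$, floor $\zeta$ and $\mu=\min\{L,2\zeta/(M_1D)^2\}$. If also $\Delta(\Phi(v))\ge\frac{\mu_1}2\|v-v^*\|^2$ on $\mathcal U$ with $\mu_1>0$, there is one with this $\Lambda$, floor $0$ and $\mu=\min\{L,\mu_1/M_1^2\}$.*

For a concrete certificate, take $F(x)=\nu(x_2-x_1^2)^2+(x_1-1)^2$ with $\nu>3$, $h=0$ and $\mathcal X=[-1,2]\times[-3,3]$. The field

$$w(x)=(x_1-1,\;x_2+x_1^2-2x_1)$$

satisfies $\langle\nabla F,w\rangle=2F$ and $\|w\|^2\le25F$. It is $5$-Lipschitz and has non-negative inner product with every outward normal of $\mathcal X$. Hence $\Lambda=5$ and $\mu=2/25$ for every $\nu$, although $\ell$ and $L$ are both of order $\nu$. This function is not quasar-convex, since $F(0,1)>F(-1,1)$ and its minimizer is $(1,1)$.

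## 3. A framework for rank one proximal methods

Each step of our method is an inexact proximal point step in a metric that is weak in one direction. That direction is the sum of the subgradients met so far in the epoch, rather than the secant correction used in [19].

**Algorithm 3.1** R1P$(x_0,\lambda,K)$

1. Set $u_0=0$.
2. **for** $k=0,\dots,K-1$ **do**
3. &emsp;Set $\hat u_k=u_k/\|u_k\|$, or $\hat u_k=0$ if $u_k=0$, and
$$B_k=\lambda\Big(\mathbb I_d-\frac K{K+1}\hat u_k\hat u_k^T\Big),\qquad H_k=B_k^{-1}=\frac1\lambda\big(\mathbb I_d+K\hat u_k\hat u_k^T\big).$$
4. &emsp;Find $x_{k+1}$ and $G_{k+1}\in\partial P(x_{k+1})$ satisfying AS2 below.
5. &emsp;Set $u_{k+1}=u_k+G_{k+1}$.
6. **end for**
7. **Output:** $x_K$.

**AS2** There is a constant $\gamma\in(0,1]$ such that every step satisfies

$$P(x_k)-P(x_{k+1})\ge\gamma\big(\|x_{k+1}-x_k\|_{B_k}^2+\|G_{k+1}\|_{H_k}^2\big). \tag{7}$$

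For example, (7) holds with $\gamma=1/5$ at any stationary point of

$$\min_{z\in\mathcal X}\;P(z)+\|z-x_k\|_{B_k}^2 \tag{8}$$

whose value is at most $P(x_k)$. Subproblem (8) may be non-convex, but we never need its global minimizer. Section 4 shows how to ensure AS2.

### 3.1. Theoretical properties

**Theorem 3.1:** *Under AS1–AS2, suppose that a $(\mu,\Lambda)$-certificate with floor $\zeta$ exists. If the output of R1P satisfies $\Delta(x_K)\ge\zeta$, then*

$$\Delta(x_K)\le\frac A{1+A}\,\Delta(x_0),\qquad A=\frac1\gamma\Big(5\Lambda+\frac{13\lambda}{\mu K^2}\Big). \tag{9}$$

*When $K=1$, the term $5\Lambda$ may be omitted.*

The condition number of the metrics is at most $K+1$. An epoch has $K$ steps and divides the term $\lambda/\mu$ by $K^2$. So, in contrast with (2), allowing a worse conditioned metric improves the rate, until the term $5\Lambda$ takes over.

### 3.2. Accelerated linear convergence rate

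Let GD-R1P denote the method that calls R1P repeatedly, starting each call at the previous output.

**Corollary 3.1 (Complexity):** *Under the conditions of Theorem 3.1, let $\lambda\ge\mu$ and $K=\lceil\sqrt{\lambda/(\mu\Lambda)}\rceil$. Let $\epsilon>0$ satisfy $\zeta\le\epsilon\le\Delta(x_0)/2$. Then GD-R1P reaches $\Delta\le\epsilon$ within*

$$O\Big(\gamma^{-1}\min\big\{\lambda/\mu,\sqrt{\Lambda\lambda/\mu}\big\}\log\frac{\Delta(x_0)}\epsilon\Big)$$

*steps.*

With $\lambda=L$, only $K$ depends on $\mu$ and $\Lambda$. If these are unknown, in round $J=0,1,\dots$ one can run $2^{J-j}$ epochs of length $2^j$ for each $j\le J$. Since $P$ never increases, Theorem 3.1 shows that a step bound $N$ then becomes $O(N\log N)$.

## 4. A scalar search for the rank one step

We now show how to satisfy AS2. Fix

$$\lambda=\max\{\ell,\mu,L/\sqrt n\}\le L, \tag{10}$$

and write $x=x_k$ and $\hat u=\hat u_k$. We have

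$$\|s\|_{B_k}^2=\min_{\beta\in\mathbb R}\big\{\lambda\|s+\beta\hat u\|^2+\lambda\beta^2/K\big\}. \tag{11}$$

Hence (8) is equivalent to minimizing the scalar function

$$\psi(\beta)=\varphi(x-\beta\hat u)+\lambda\beta^2/K,$$

with $\varphi$ from Lemma 2.2. This is the reduction of [3] and [19, Theorem 4.1], except that $\psi'$ need not be monotone. We therefore use a bracketing search in the style of [16, Chapter 3]. An inexact search on the Moreau envelope was used for quasar-convex problems in [13].

Set

$$\delta=\frac{\mathcal D(x,3L)}{6L},\qquad\rho=\sqrt{\lambda\delta/K}.$$

If $\delta=0$, then $0\in\partial P(x)$, so $x$ is optimal by (6) and we stop. Otherwise, to *evaluate* $\beta$ means to put $y=x-\beta\hat u$ and find $z$ and $G\in\partial P(z)$ with

$$\|G+2\lambda(z-y)\|\le\rho. \tag{12}$$

We then record

$$\tilde\psi(\beta)=Q_y(z)+\lambda\beta^2/K,\qquad\tilde\psi'(\beta)=2\lambda\beta/K-\langle G,\hat u\rangle.$$

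We obtain (12) by proximal SVRG. Let $F_y=F+\lambda\|\cdot-y\|^2$ and $\eta_0=\lambda/(11L^2)$. Starting from $\hat z=x$, alternate the following two operations.

- **Test.** Compute $z=\operatorname{prox}_{\bar h/(3L)}(\hat z-\nabla F_y(\hat z)/(3L))$ and $G=\nabla F(z)-\nabla F_y(\hat z)+3L(\hat z-z)\in\partial P(z)$. Stop if (12) holds.
- **Cycle.** From $z_0=\hat z$, take $22n$ steps $z_{j+1}=\operatorname{prox}_{\eta_0\bar h}(z_j-\eta_0g_j)$ and replace $\hat z$ by the last point. Here $g_j=\nabla f_i(z_j)-\nabla f_i(\hat z)+\nabla F(\hat z)+2\lambda(z_j-y)$, with a fresh uniform index $i$ at each step.

**Algorithm 4.1** Rank one step

1. Evaluate $0$. Set $a=0$, and set $b=+\infty$ if $\tilde\psi'(0)<0$ and $b=-\infty$ otherwise.
2. **while** $|\tilde\psi'(a)|>6\rho$ **do**
3. &emsp;Set $c=(a+b)/2$ if $b$ is finite, and $c=a+\operatorname{sign}(b)\max\{|a|,\rho/\lambda\}$ otherwise. Evaluate $c$.
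4. &emsp;**if** $\tilde\psi(c)\ge\tilde\psi(a)$ **then** set $b=c$,
5. &emsp;**else if** $\tilde\psi'(c)(c-a)>0$ **then** set $(a,b)=(c,a)$,
6. &emsp;**else** set $a=c$.
7. **end while**
8. **Output:** the pair $(x_{k+1},G_{k+1})=(z,G)$ recorded at $a$.

**Theorem 4.1:** *Under AS1, suppose that a $(\mu,\Lambda)$-certificate with floor $\zeta<\Delta(x_k)$ exists. Then Algorithm 4.1 terminates almost surely, and its output satisfies (7) with $\gamma=1/148$. It uses $O(n\log^2(2K\kappa))$ $\mathcal{SFO}$ calls in expectation.*

**Corollary 4.1 (Complexity):** *Under AS1, suppose that a $(\mu,\Lambda)$-certificate with floor $\zeta$ exists. Choose $\lambda$ by (10), and $K$ and $\epsilon$ as in Corollary 3.1. The expected number of $\mathcal{SFO}$ calls made by GD-R1P with Algorithm 4.1 until $\Delta\le\epsilon$ is*

$$O\Big(\big(n+n^{3/4}\sqrt{\Lambda\kappa}+n\sqrt{\Lambda\ell/\mu}\big)\log^2(2\kappa)\log\frac{\Delta(x_0)}\epsilon\Big).$$

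*If $F$ is treated as a single component, the method is deterministic, and it evaluates $F$ and $\nabla F$*

$$O\Big(\sqrt{\Lambda\kappa}\,\log^2(2\kappa)\log\frac{\Delta(x_0)}\epsilon\Big) \tag{13}$$

*times.*

A $\tau$-quasar-convex problem on a bounded set has the certificate $(x-x^*)/\tau$. For it (13) scales as $\tau^{-3/2}$, so the specialized methods [8,13], which scale as $\tau^{-1}$, remain better when $\tau$ is small.

## 5. A single-sample stochastic method

When $\ell$ is of order $L$, Corollary 4.1 gains nothing from sampling. Certificates still give a gain in this case if the search is replaced by the predetermined momentum of the heavy ball method [18].

**Algorithm 5.1** SHB$(x_0,\theta)$

1. Set $\eta=\theta^2/(\mu\Lambda)$, $N=\lceil180\Lambda/\theta\rceil$ and $x_{-1}=x_0$.
2. **for** $k=0,\dots,N-1$ **do**
3. &emsp;Draw $i$ uniformly from $\{1,\dots,n\}$ and form $g_k$ by (14) or (15).
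4. &emsp;Set $x_{k+1}=\operatorname{prox}_{\eta\bar h}\big(x_k+(1-\theta)(x_k-x_{k-1})-\eta g_k\big)$.
5. **end for**
6. **Output:** $x_a$, chosen uniformly from $x_1,\dots,x_N$.

The two estimators are

$$g_k=\nabla f_i(x_k)-\nabla f_i(\hat x)+\nabla F(\hat x),\qquad\hat x=x_{n\lfloor k/n\rfloor}, \tag{14}$$

$$g_k=\nabla f_i(x_k). \tag{15}$$

With (15) we assume $\mathbb E\|\nabla f_i(x)-\nabla F(x)\|^2\le\sigma^2$ on $\mathcal X$. With (14) we put $\sigma=0$.

**Theorem 5.1:** *Under AS1, suppose that a $(\mu,\Lambda)$-certificate with floor $\zeta$ and $\Lambda\le2\kappa$ exists. Let $0<\theta\le\Lambda/(4\kappa)$. For (14), require also $\theta\le\frac12(\Lambda/(n\kappa))^{2/3}$. Then*

$$\mathbb E\,\Delta(x_a)\le\frac12\Delta(x_0)+\frac{89\,\theta\sigma^2}\mu+\frac\zeta7.$$

**Corollary 5.1 (Complexity):** *Under the conditions of Theorem 5.1, let $\epsilon>0$ satisfy $\zeta\le\epsilon\le\Delta(x_0)/2$. For suitable $\theta$, repeated calls of SHB give $\mathbb E\Delta\le\epsilon$ with $\mathcal{SFO}$ complexity*

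$$O\Big(\big(n+\kappa+\Lambda^{1/3}(n\kappa)^{2/3}\big)\log\frac{\Delta(x_0)}\epsilon\Big)\ \text{ for (14)},\qquad O\Big(\Big(\kappa+\frac{\Lambda\sigma^2}{\mu\epsilon}\Big)\log\frac{\Delta(x_0)}\epsilon\Big)\ \text{ for (15)}.$$

With the certificate of Theorem 2.1(b), the first bound recovers (2) for $\kappa_1=1$, without minibatches.

**Corollary 5.2 (Hidden convexity):** *Under AS1 and the conditions of Lemma 2.3, let $R=M_1D$ and $0<\epsilon\le\min\{\Delta(x_0),LR^2/\Lambda\}/2$. Without access to $\Phi$, one can reach $\Delta\le\epsilon$ with $\tilde O(R\sqrt{\Lambda L/\epsilon})$ evaluations of $F$ and $\nabla F$. One can also reach $\mathbb E\Delta\le\epsilon$ with $\tilde O(LR^2/\epsilon+\Lambda\sigma^2R^2/\epsilon^2)$ stochastic gradients (15).*

## 6. A lower complexity bound

The bound (13) is optimal up to the factor $\log^2(2\kappa)$, even without constraints.

**Theorem 6.1:** *There is an absolute constant $C$ with the following property. Let $\kappa\ge\Lambda\ge C$, and consider a deterministic method that makes $N$ evaluations of $F$ and $\nabla F$. In a sufficiently large dimension there is an $L$-smooth problem with $n=1$, $h=0$ and $\mathcal X=\mathbb R^d$, having an $(L/\kappa,\Lambda)$-certificate with floor $0$, on which the output $\bar x$ satisfies*

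$$\Delta(\bar x)\ge\frac18\exp\Big(-\frac{CN}{\sqrt{\Lambda\kappa}}\Big)\Delta(x_0)>0.$$

The construction starts from a variant of the PL chain of Yue, Fang and Lin [20]. It inserts a quadratic chain between consecutive variables, a device used for min-max problems in [11].

## 7. Conclusion

We graded the CP-PL class by the Lipschitz constant $\Lambda$ of a certificate. For $\kappa\ge\Lambda$ above an absolute constant, its deterministic first-order complexity in high dimension is $\sqrt{\Lambda\kappa}\log(1/\epsilon)$, up to a factor $\log^2(2\kappa)$. A monotone proximal method with rank one metrics attains this rate, also with constraints and a non-smooth term. Certificates also give improved stochastic bounds and the convex exponents under smooth hidden convexity. We have not shown that the dependence on $n$ is optimal in general, and our results do not cover the secant update of [19].

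## Appendices

### Appendix 1. Proofs of the results in Section 2

**Proof of Lemma 2.1:** For $G\in\partial P(x)$, convexity of $\bar h$ bounds the braces in (4) below by

$$\langle G,y-x\rangle+\tfrac\alpha2\|y-x\|^2\ge-\|G\|^2/(2\alpha).$$

Hence $\mathcal D\le\|G\|^2$.

The expression in braces is $\alpha$-strongly convex and vanishes at $y=x$. So $s=x^+-x$ satisfies $\alpha^2\|s\|^2\le\mathcal D$. By optimality, $G^+=\nabla F(x^+)-\nabla F(x)-\alpha s$ lies in $\partial P(x^+)$, and $\|G^+\|\le2\alpha\|s\|\le2\sqrt{\mathcal D}$.

Finally, $L$-smoothness gives

$$\Big|P(x)-P(x^+)-\frac{\mathcal D}{2\alpha}-\frac\alpha2\|s\|^2\Big|\le\frac L2\|s\|^2,$$

which implies (5). ■

**Proof of Lemma 2.2:** The function $Q_y$ is closed and strongly convex with modulus $2\lambda-\ell\ge\lambda$. Its optimality condition is $2\lambda r(y)\in\partial P(p(y))$.

Take two points $y,y'$ with corresponding $p,r$ and $p',r'$. Adding two copies of (3) gives $2\langle r-r',p-p'\rangle\ge-\|p-p'\|^2$. Expanding $\|y-y'\|^2=\|(r-r')+(p-p')\|^2$ then shows that $\|r-r'\|\le\|y-y'\|$.

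We also have

$$\varphi(y')\le Q_{y'}(p)=\varphi(y)+2\lambda\langle r,y'-y\rangle+\lambda\|y'-y\|^2.$$

Together with the same inequality for $y$ and $y'$ exchanged, and the continuity of $r$, this gives $\nabla\varphi=2\lambda r$. ■

**Proof of Theorem 2.1:** (a) Use the notation of Lemma 2.1. Since $\max\{\Delta(x^+),\zeta\}\le\Delta(x)$, (6) gives

$$\Delta(x^+)\le\|G^+\|\,\|w(x^+)\|\le\sqrt{8\mathcal D\Delta(x)/\mu}\le\tfrac12\Delta(x)+4\mathcal D/\mu.$$

By (5), $\Delta(x)\le\Delta(x^+)+3\mathcal D/(2\alpha)$. Hence $\Delta(x)\le(3/\alpha+8/\mu)\mathcal D\le11\mathcal D/\mu$.

(b) Apply Lemma 2.2 with $\lambda=\max\{\ell,\mu_0\}$. Write $\bar\varphi=\varphi-P^*=\Delta(p)+\lambda\|r\|^2$ and $\Gamma=1+2\lambda/\mu_0$. The CP-PL inequality at $p$ and Lemma 2.1 give $2\mu_0\Delta(p)\le4\lambda^2\|r\|^2$. Therefore

$$\lambda\|r\|^2\le\bar\varphi\le\Gamma\lambda\|r\|^2. \tag{A1}$$

Define, on all of $\mathbb R^d$,

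$$w=r+\frac{\bar\varphi}{\lambda\|r\|^2}\,r\quad\text{where }r\ne0,\qquad w=0\quad\text{where }r=0.$$

*First inequality in (6).* If $r(x)=0$, then $\Delta(x)=\bar\varphi(x)=0$. Otherwise let $G\in\partial P(x)$. By (3) with $z=p(x)$, and by strong convexity of $Q_x$,

$$\langle G,r\rangle\ge P(x)-\varphi(x)+\tfrac\lambda2\|r\|^2,\qquad P(x)-\varphi(x)\ge\tfrac\lambda2\|r\|^2.$$

So $\langle G,r\rangle$ is at least $P(x)-\varphi(x)$ and also at least $\lambda\|r\|^2$. Hence $\langle G,w\rangle\ge P(x)-\varphi(x)+\bar\varphi(x)=\Delta(x)$.

*Second inequality in (6).* We have $\bar\varphi\le\Delta$, $\lambda\ge\mu_0$ and $\Gamma/\lambda\le3/\mu_0$. By (A1),

$$\|w\|\le\sqrt{\bar\varphi/\lambda}+\sqrt{\Gamma\bar\varphi/\lambda}\le(1+\sqrt3)\sqrt{\Delta/\mu_0}.$$

Thus $\|w\|^2\le8\Delta/\mu_0$.

*Lipschitz constant.* The derivative of $z\mapsto z/\|z\|^2$ has norm $\|z\|^{-2}$. So at a point with $r\ne0$, the local Lipschitz constant of $w$ is at most

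$$1+\frac{\|\nabla\varphi\|}{\lambda\|r\|}+\frac{\bar\varphi}{\lambda\|r\|^2}\le3+\Gamma.$$

This handles every segment $[x,x']$ on which $r$ does not vanish. If $r(z)=0$ for some $z\in[x,x']$, then $\|w\|\le(1+\Gamma)\|r\|$ gives

$$\|w(x)-w(x')\|\le(1+\Gamma)(\|x-z\|+\|z-x'\|)=(1+\Gamma)\|x-x'\|.$$

It remains to note that $3+\Gamma\le6+2\ell/\mu_0$. ■

**Proof of Lemma 2.3:** The map $\Phi$ is injective on $\mathcal U$. For $x=\Phi(v)$ put $w(x)=\Phi'(v)(v-v^*)$. This is $(M_1+M_2D)$-Lipschitz in $v$, and hence $\Lambda$-Lipschitz in $x$.

For $t\in(0,1]$ let $x_t=\Phi(v+t(v^*-v))=x-tw(x)+o(t)$. Convexity of $P\circ\Phi$ and (3) give, for $G\in\partial P(x)$,

$$-t\Delta(x)\ge P(x_t)-P(x)\ge-t\langle G,w(x)\rangle+o(t).$$

Dividing by $t$ and letting $t\to0$ proves the first inequality in (6). Both choices of $\mu$ follow from $\|w(x)\|\le M_1\|v-v^*\|\le M_1D$. ■

### Appendix 2. Proofs of the results in Section 3

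**Proof of Theorem 3.1:** Put $s_k=x_{k+1}-x_k$, $a_k=\langle G_{k+1},\hat u_k\rangle$ and

$$S=\sum_{k=0}^{K-1}\big(\|s_k\|_{B_k}^2+\|G_{k+1}\|_{H_k}^2\big)\le\frac{\Delta(x_0)-\Delta(x_K)}\gamma. \tag{A2}$$

We first bound $U=\max_{k\le K}\|u_k\|$. Since $\lambda\|G_{k+1}\|_{H_k}^2=\|G_{k+1}\|^2+Ka_k^2$, we have

$$\sum_k\|G_{k+1}\|^2\le\lambda S,\qquad\sum_k|a_k|\le\Big(K\sum_ka_k^2\Big)^{1/2}\le\sqrt{\lambda S}.$$

Summing the identity $\|u_{k+1}\|^2=\|u_k\|^2+2a_k\|u_k\|+\|G_{k+1}\|^2$ gives $U^2\le2U\sqrt{\lambda S}+\lambda S$. Therefore

$$U\le(1+\sqrt2)\sqrt{\lambda S}\le\tfrac52\sqrt{\lambda S}. \tag{A3}$$

Next, $B_k\succeq\frac\lambda{K+1}\mathbb I_d$ and the Cauchy–Schwarz inequality give

$$\sum_{k=1}^{K-1}\|s_k\|\le\sqrt{(K-1)(K+1)S/\lambda}\le K\sqrt{S/\lambda}. \tag{A4}$$

The values $P(x_k)$ do not increase, and $G_k=u_k-u_{k-1}$. So (6) and summation by parts yield

$$K\Delta(x_K)\le\sum_{k=1}^K\langle G_k,w(x_k)\rangle=\langle u_K,w(x_K)\rangle-\sum_{k=1}^{K-1}\langle u_k,w(x_{k+1})-w(x_k)\rangle.$$

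Since $\Delta(x_K)\ge\zeta$, we have $\|w(x_K)\|^2\le2\Delta(x_K)/\mu$. Using (A3) and (A4), we obtain

$$\Delta(x_K)\le\frac5{2K}\sqrt{\frac{2\lambda S\Delta(x_K)}\mu}+\frac52\Lambda S\le\frac12\Delta(x_K)+\frac{25\lambda S}{4\mu K^2}+\frac52\Lambda S.$$

With (A2), this gives $\Delta(x_K)\le A(\Delta(x_0)-\Delta(x_K))$, which is (9). For $K=1$ the sum that produced the term in $\Lambda$ is empty. ■

**Proof of Corollary 3.1:** By (9), $\lceil(1+A)\log(\Delta(x_0)/\epsilon)\rceil$ epochs suffice. If $\Lambda<\lambda/\mu$, then $K\le2\sqrt{\lambda/(\mu\Lambda)}$ and $A\le18\Lambda/\gamma$. Otherwise $K=1$, and we may take $A=13\lambda/(\gamma\mu)$. Multiplying the number of epochs by $K$ gives the claim in both cases. ■

### Appendix 3. Proofs of the results in Section 4

**Proof of Theorem 4.1:** Write $\Delta=\Delta(x)$. Apply (5) with $\alpha=3L$, together with $\lambda\le L$ and Theorem 2.1(a). This gives

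$$\varphi(x)\le P(x)-\delta,\qquad\delta\le\Delta\le66\kappa\delta. \tag{A5}$$

The vector in (12) is a subgradient of the $\lambda$-strongly convex function $Q_y$ at $z$. Hence $\|z-p(y)\|\le\rho/\lambda$ and $Q_y(z)-\varphi(y)\le\rho^2/(2\lambda)$. It follows that $\|G-\nabla\varphi(y)\|\le3\rho$. So at every evaluated point

$$0\le\tilde\psi-\psi\le\frac{\rho^2}{2\lambda},\qquad|\tilde\psi'-\psi'|\le3\rho. \tag{A6}$$

The value $\tilde\psi(a)$ never increases. By (A5) and (A6), at all times

$$\tilde\psi(a)\le\tilde\psi(0)\le P(x)-\delta/2. \tag{A7}$$

*Number of evaluations.* Let $t_0=\rho/\lambda$. Since $\tilde\psi(a)\ge P^*+\lambda a^2/K$, (A7) gives $\lambda a^2\le K\Delta$. By (A5), $|a|\le K\sqrt{66\kappa}\,t_0$.

While $b$ is infinite, $|a|$ runs through $0,t_0,2t_0,4t_0,\dots$. So within $O(\log(2K\kappa))$ passes either the loop ends or $b$ becomes finite. In the latter case $|b-a|=2^jt_0$ for an integer $0\le j=O(\log(2K\kappa))$, and each later pass halves $|b-a|$.

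At the start of every pass with $b$ finite, the update rules ensure

$$\tilde\psi(b)\ge\tilde\psi(a),\qquad\tilde\psi'(a)\operatorname{sign}(b-a)<-6\rho.$$

By Lemma 2.2, $\psi'$ is $4\lambda$-Lipschitz. If a pass started with $|b-a|=t_0$, then (A6) would give

$$\tilde\psi(b)-\tilde\psi(a)\le-3\rho t_0+2\lambda t_0^2+\frac{\rho^2}{2\lambda}=-\frac{\rho^2}{2\lambda}<0,$$

a contradiction. Thus there are $O(\log(2K\kappa))$ evaluations. Every evaluated $\beta$ satisfies $|\beta|\le\max\{t_0,2\sqrt{K\Delta/\lambda}\}$, so $\lambda\beta^2\le4K\Delta$.

*Condition (7).* Let $y,z,G$ belong to the final $a$, and put $W=\lambda\|z-y\|^2+\lambda a^2/K$. By (11), $\|z-x\|_{B_k}^2\le W$. By (12) and the stopping rule,

$$\|G\|\le2\lambda\|z-y\|+\rho,\qquad|\langle G,\hat u\rangle|\le2\lambda|a|/K+6\rho.$$

Hence

$$\|G\|_{H_k}^2\le8W+(2+72K)\rho^2/\lambda\le8W+74\delta.$$

On the other hand, (A7) says that $P(x)-P(z)\ge W+\delta/2$. This proves (7) with $\gamma=1/148$.

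*Cost of one evaluation.* Let $p=p(y)$. On $\mathcal X$, the function $F_y$ is $\lambda$-strongly convex and $3L$-smooth. The estimate $g_j$ is unbiased for $\nabla F_y(z_j)$, with variance at most $L^2\|z_j-\hat z\|^2$. The proximal operator is non-expansive, and $p$ is a fixed point of the exact step. Therefore

$$\begin{aligned}\mathbb E_j\|z_{j+1}-p\|^2&\le(1-2\eta_0\lambda+9\eta_0^2L^2)\|z_j-p\|^2+\eta_0^2L^2\|z_j-\hat z\|^2\\&\le(1-\eta_0\lambda)\|z_j-p\|^2+\tfrac2{11}\eta_0\lambda\|\hat z-p\|^2.\end{aligned}$$

By (10), $22n\eta_0\lambda\ge2$. So a cycle multiplies $\mathbb E\|\hat z-p\|^2$ by at most $e^{-2}+2/11<1/2$.

In a test, $\|z-p\|\le2\|\hat z-p\|$. Hence the left side of (12) is at most $6L\|z-\hat z\|\le18L\|\hat z-p\|$. Initially,

$$\tfrac\lambda2\|x-p\|^2\le Q_y(x)-P^*\le\Delta+\lambda\beta^2\le5K\Delta.$$

By Markov's inequality, (A5) and $\lambda\ge\mu$, the test after $j$ cycles fails with probability at most

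$$2^{-j}\cdot3240\,K^2\frac{L^2\Delta}{\lambda^2\delta}=O(2^{-j}K^2\kappa^3).$$

So the expected number of cycles is $O(\log(2K\kappa))$, whatever the earlier history. Each cycle and each test costs $O(n)$ calls, which completes the proof. ■

**Proof of Corollary 4.1:** Multiply the step bound of Corollary 3.1 by the cost in Theorem 4.1, noting that $K\le\lceil\sqrt\kappa\rceil$. The three possible values of $\lambda$ in (10) give the three terms. For a single component, $\lambda=L$ and no random choice is made. ■

### Appendix 4. Proofs of the results in Section 5

**Proof of Theorem 5.1:** Write $s_k=x_{k+1}-x_k$, $e_k=g_k-\nabla F(x_k)$, $\Delta_k=\Delta(x_k)$ and $w_k=w(x_k)$. Define

$$T_k=\frac{\|s_{k-1}\|^2}{2\eta},\qquad C_k=\frac{\langle s_{k-1},w_k\rangle}\eta,\qquad R_k=\frac{\|s_{k-1}\|\,\|w_k\|}\eta,$$

so that $T_0=C_0=0$ and $|C_k|\le R_k$. Let

$$\mathcal S=\sum_{k=1}^N\mathbb E\Delta_k,\qquad\mathcal T=\sum_{k=1}^N\mathbb ET_k,\qquad\mathcal V=\sum_{k=0}^{N-1}\mathbb E\|e_k\|^2.$$

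The conditions on $\theta$ give $\theta\le1/2$ and $\eta L\le\theta/4$. For (14) they also give $2\eta^2L^2n^2\le\theta/4$. In that case $\mathbb E\|e_k\|^2\le L^2\mathbb E\|x_k-\hat x\|^2$. Each $x_k-\hat x$ is a sum of fewer than $n$ steps, and each step occurs in fewer than $n$ such sums, so $\mathcal V\le2\eta L^2n^2\mathcal T$. For both estimators, therefore,

$$\eta\mathcal V\le N\eta\sigma^2+\tfrac\theta4\mathcal T. \tag{A8}$$

The point $x_{k+1}$ lies within $\eta\|e_k\|$ of the point obtained with the exact gradient. That point is determined by the past, and $e_k$ has conditional mean zero. Hence

$$|\mathbb E\langle e_k,s_k\rangle|\le\eta\,\mathbb E\|e_k\|^2,\qquad|\mathbb E\langle e_k,w_{k+1}\rangle|\le\Lambda\eta\,\mathbb E\|e_k\|^2. \tag{A9}$$

The optimality condition of the step is

$$\xi_{k+1}:=-g_k-\frac{s_k-(1-\theta)s_{k-1}}\eta\in\partial\bar h(x_{k+1}).$$

*Energy estimate.* Smoothness of $F$ and convexity of $\bar h$ give

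$$\begin{aligned}\Delta_{k+1}-\Delta_k&\le\langle\nabla F(x_k)+\xi_{k+1},s_k\rangle+\tfrac L2\|s_k\|^2\\&\le-(1-\eta L)T_{k+1}+(1-\theta)T_k-\langle e_k,s_k\rangle.\end{aligned}$$

Sum over $k$ and use (A8) and (A9). With $E=\Delta_0+N\eta\sigma^2$, we obtain

$$\mathbb E\Delta_N+\tfrac12\mathbb ET_N+\tfrac\theta2\mathcal T\le E,\qquad\eta\mathcal V\le\tfrac32E. \tag{A10}$$

*Certificate estimate.* Apply (6) at $x_{k+1}$ with $G=\nabla F(x_{k+1})+\xi_{k+1}$. Since $|\langle s_{k-1},w_{k+1}-w_k\rangle|\le\eta\Lambda(T_k+T_{k+1})$, we get

$$\Delta_{k+1}\le(1-\theta)C_k-C_{k+1}+\Lambda(T_k+T_{k+1})+\eta LR_{k+1}-\langle e_k,w_{k+1}\rangle.$$

Summing and using (A9) gives

$$\mathcal S\le\mathbb ER_N+2\theta\sum_{k=1}^N\mathbb ER_k+2\Lambda\mathcal T+\Lambda\eta\mathcal V. \tag{A11}$$

By (6) and the choice of $\eta$, we have $\theta R_k\le2\sqrt{\Lambda T_k(\Delta_k+\zeta)}$. Hence

$$2\theta R_k\le\tfrac19(\Delta_k+\zeta)+36\Lambda T_k,\qquad\theta\,\mathbb ER_N\le\mathbb E[\Lambda T_N+\Delta_N]+\zeta\le2\Lambda E+\zeta.$$

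Inserting these bounds and (A10) into (A11) yields

$$\frac89\mathcal S\le\frac{79\Lambda E+\zeta}\theta+\frac{N\zeta}9.$$

Finally, $\mathbb E\Delta(x_a)=\mathcal S/N$, $N\theta\ge180\Lambda$ and $\Lambda\eta/\theta=\theta/\mu$. These give the claim. ■

**Proof of Corollary 5.1:** After $J=\lceil\log_2(3\Delta(x_0)/\epsilon)\rceil$ calls, Theorem 5.1 gives

$$\mathbb E\Delta\le\frac\epsilon3+\frac{178\,\theta\sigma^2}\mu+\frac{2\epsilon}7.$$

For (14), take the largest admissible $\theta$. One call then costs $O(n+N)$, with $N=O(\kappa+\Lambda^{1/3}(n\kappa)^{2/3})$. For (15), take $\theta=\min\{\Lambda/(4\kappa),\mu\epsilon/(500\sigma^2)\}$. One call then costs $N=O(\kappa+\Lambda\sigma^2/(\mu\epsilon))$. In both cases $\mathbb E\Delta\le\epsilon$. ■

**Proof of Corollary 5.2:** Lemma 2.3 with $\zeta=\epsilon$ gives $\mu=2\epsilon/R^2$ and $\kappa=LR^2/(2\epsilon)\ge\Lambda$. Apply (13) and Corollary 5.1. ■

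### Appendix 5. Proof of the theorem in Section 6

Fix integers $m\ge2$ and $T\ge2$, and let $q=\sqrt{1-1/m}$. Define

$$\chi(t)=\max\{0,1-18|t-1|\},\qquad\omega(t)=\int_0^t(s-\chi(s))\,ds.$$

Then $0\le\omega(t)\le t^2/2$, $\omega'(1)=0$ and $\omega(1)=17/36$. The slopes of $\omega'$ lie in $[-17,19]$. For $z\in\mathbb R^T$, with the convention $z_0=0$, put

$$g(z)=\sum_{i=1}^T\Big[\tfrac12(z_i-qz_{i-1})^2+q^{2i}\omega(z_i/q^i)\Big].$$

This function is $23$-smooth, and its minimum is $g(0)=0$.

**Lemma A.1:** *For all $z$, we have $g(z)\le903\,m\|\nabla g(z)\|^2$.*

**Proof:** Let $M$ be the Hessian of $\frac12\sum_i(z_i-qz_{i-1})^2$, so that $0\preceq M\preceq4\mathbb I_T$. Let $b_i=q^i\chi(z_i/q^i)\in[0,q^i]$. Then $\nabla g(z)=(\mathbb I_T+M)z-b$. With $v=(\mathbb I_T+M)^{-1}b$, we have

$$\|z-v\|\le\|\nabla g(z)\|,\qquad\|v\|\le\|b\|.$$

The matrix $\mathbb I_T+M$ is positive definite with non-positive off-diagonal entries, so its inverse has non-negative entries. Also, $M$ maps the vector $(q^i)_i$ to a non-negative vector. It follows that $0\le v_i\le q^i$.

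Suppose that $b\ne0$, and let $j$ be the first index with $b_j>0$. With $v_0=0$, the equations for $v$ are

$$(2+q^2)v_i=b_i+qv_{i-1}+qv_{i+1}\quad(i<T),\qquad2v_T=b_T+qv_{T-1}.$$

Row $j-1$ gives $v_{j-1}\le\frac23q^{j-1}$, which also holds when $j=1$. Row $j$ then gives $v_j\le\frac89q^j$. But $b_j>0$ forces $z_j>\frac{17}{18}q^j$. Hence $q^j\le18\|\nabla g(z)\|$, and

$$\|b\|\le\sqrt m\,q^j\le18\sqrt m\,\|\nabla g(z)\|.$$

The resulting bound on $\|b\|$ is trivial when $b=0$. In all cases, therefore, $\|z\|\le19\sqrt m\,\|\nabla g(z)\|$. The claim follows from $g(z)\le\frac52\|z\|^2$. ■

**Proof of Theorem 6.1:** Assume $\Lambda\ge6\cdot10^6$, and set

$$m=\Big\lfloor\frac\Lambda{3\cdot10^6}\Big\rfloor,\qquad K=\big\lfloor\sqrt{\kappa/\Lambda}\big\rfloor,\qquad j=\lceil N/K\rceil,\qquad T=j+m.$$

*Construction.* For each $i\ge2$, introduce variables $y_{i,1},\dots,y_{i,K-1}$. Write

$$t_{i,0}=qz_{i-1},\qquad t_{i,k}=\sqrt K\,y_{i,k}\ \ (0<k<K),\qquad t_{i,K}=z_i.$$

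Let $F(z,y)$ be obtained from $g$ by replacing each term $\frac12(z_i-qz_{i-1})^2$ with $i\ge2$ by

$$\frac K2\sum_{k=1}^K(t_{i,k}-t_{i,k-1})^2.$$

Define the linear map $Z$ by $(Zz)_{i,k}=K^{-1/2}\big((1-\frac kK)qz_{i-1}+\frac kKz_i\big)$. Convexity of the square gives $\|Z\|\le1$. Expanding the squares shows that

$$F(z,y)=g(z)+Q(y-Zz),\qquad Q(v)=\frac{K^2}2\sum_{i\ge2}\sum_{k=1}^K(v_{i,k}-v_{i,k-1})^2,$$

where $v_{i,0}=v_{i,K}=0$. The Hessian of $Q$ has eigenvalues $4K^2\sin^2(\pi k/(2K))\in[4,4K^2]$ for $0<k<K$. When $K=1$ there are no variables $y$, and $F=g$.

*Certificate.* The map $(z,y)\mapsto(z,y-Zz)$ and its inverse have norm at most $2$. So $F$ is $L$-smooth with $L=92K^2$, and its minimum is $0$. By Lemma A.1 and $Q\le\|\nabla Q\|^2/8$,

$$F\le3612\,m\|\nabla F\|^2.$$

This is the CP-PL inequality with $\mu_0=1/(7224m)$. Since $F$ is a convex quadratic plus the terms in $\omega$, we may take $\ell=17$.

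Theorem 2.1(b) now gives a certificate with floor $0$. Its Lipschitz constant is $6+34/\mu_0\le3\cdot10^6m\le\Lambda$, and its condition number is $4L/\mu_0\le3\cdot10^6mK^2\le\kappa$. It is therefore an $(L/\kappa,\Lambda)$-certificate.

*Information.* Order the variables as $z_1,y_{2,1},\dots,y_{2,K-1},z_2,\dots,z_T$. Let $\xi^0$ be the point with $z_i=q^i$ and $y_{i,k}=q^i/\sqrt K$. At $\xi^0$ all differences $t_{i,k}-t_{i,k-1}$ vanish, and $\omega'(1)=0$. So if a point differs from $\xi^0$ only in its first $s$ coordinates, then $\nabla F$ there is supported on the first $s+1$.

We use the standard resisting rotation [15]. Consider $x\mapsto F(\xi^0+U^T(x-x_0))$, where $U$ has orthonormal columns. This function has the same constants as $F$, with certificate $Uw(\xi^0+U^T(x-x_0))$.

After the $s$th query $x^{(s)}$, choose column $s$ of $U$ orthogonal to the earlier columns and to $x^{(1)}-x_0,\dots,x^{(s)}-x_0$. All later columns will also be orthogonal to these vectors, so the answer depends only on the first $s$ columns. At the end, choose the remaining columns orthogonal also to $\bar x-x_0$. This is possible in a sufficiently large dimension.

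At the output, only the first $N$ coordinates can differ from those of $\xi^0$. The variable $z_i$ has position $1+(i-1)K$, so $z_i=q^i$ for all $i>j$. Therefore

$$\Delta(\bar x)\ge\frac{17}{36}\sum_{i=j+1}^{j+m}q^{2i}=\frac{17}{36}(1-q^{2m})\,q^{2j}\,mq^2\ge\frac14q^{2j}\,mq^2.$$

On the other hand,

$$0<\Delta(x_0)=\frac{q^2}2+\frac{17}{36}\sum_{i=1}^Tq^{2i}\le mq^2.$$

Since $q^{2m}\ge1/4$ and $j/m\le N/(Km)+1/2$, we conclude that

$$\Delta(\bar x)\ge\tfrac18\,4^{-N/(Km)}\Delta(x_0).$$

Finally, $Km\ge\sqrt{\Lambda\kappa}/(12\cdot10^6)$, which proves the theorem. ■
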